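\documentclass[reqno]{amsart}
\usepackage[marginratio=1:1]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\title[The size of chaos]{The size of chaos for mean-field coupled maps with discontinuous noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

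\begin{abstract}
We consider $N$ mean-field coupled Lipschitz circle maps with additive noise. The noise density has bounded variation, and its lower bound is large enough to make the self-consistent transfer operator a contraction, with fixed point $\rho$. We ask for which $k$ the $k$-dimensional marginal of the invariant measure $\rho_N$ is close to $\rho^{\otimes k}$ in total variation. We first bound the relative entropy of every marginal in terms of a correlation integral of the equilibrium one-particle map. For piecewise Lipschitz densities with jumps and non-degenerate interactions, we then answer the question in two cases. If there is one jump and the correlation integral has order $r^D$, with $0<D<1$, the distance tends to zero if and only if $k=o(N^{(1+D)/2})$. If the map and the interaction are smooth, and the equilibrium map has critical points, all of finite order and subject to a non-resonance condition, we determine the distance up to constants for all large $N$ and all $k\le N$. When these critical points are quadratic, fixed marginals converge at the exact rate $N^{-3/4}$, chaos stops at $k\asymp N/\log N$, and $\rho_N$ is asymptotically singular to $\rho^{\otimes N}$, however weak the coupling.
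\end{abstract}

\maketitle

In a large mean-field system, a few particles are expected to behave like independent copies of a single self-consistent particle \cite{Sznitman}. The number of particles that can be observed together before this approximation fails measures how close the system is to a product. We call this number the \emph{size of chaos}.

In the classical examples it is of order $N$. For mean-field Gibbs measures with a unique non-degenerate equilibrium, any $k=o(N)$ particles are asymptotically independent \cite{BZ}, and this range is optimal in the Curie--Weiss model \cite{JKLM}. For a large class of diffusions the total variation error is $O(k/N)$ \cite{Lacker,LL}. A smaller size can occur at a phase transition, where the mean field has abnormally large fluctuations: for the critical Curie--Weiss model it is $\sqrt N$ \cite{GLS}.

Less is known for coupled maps. For weakly coupled, uniformly expanding maps and regular initial densities, the bound $O((k^2+k\log N)/N)$ holds uniformly in time \cite{ETT}. For weakly coupled deterministic maps whose self-consistent densities are positive and $C^2$, the relative entropy of the whole system stays bounded on finite time intervals \cite{Cheng}. Tenaglia and Tanzi \cite{TT} consider the noisy system
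\[
x_i^{n+1}=f(x_i^n)+\frac1N\sum_{j=1}^Nh(x_i^n,x_j^n)+\omega_i^n \mod 1,\qquad i=1,\dots,N,
\]
with Lipschitz $f,h$ and a noise density $p$ with a sufficiently large lower bound. They prove that its invariant measure $\rho_N$ is sub-Gaussian uniformly in $N$. When $p$ has bounded variation, their argument also shows that the $k$-dimensional marginal of $\rho_N$ is within $O(k/\sqrt N)$ of $\rho^{\otimes k}$, where $\rho$ is the self-consistent equilibrium.

This leaves the size of chaos anywhere between $\sqrt N$ and $N$. Two features of the model of \cite{TT} suggest that the classical answer may be wrong. First, $p$ may jump, as a smooth density on $[0,1]$ typically does once it is extended periodically. Second, $f$ is real valued, so it has critical points whenever it is smooth. We show that these two features together determine the size of chaos. All our results concern the invariant measure, for noise of bounded variation and under a slightly weaker form of the contraction condition of \cite{TT}.

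Let $T=f+\int h(\cdot,y)\rho(dy)$ be the map seen by one particle at equilibrium, and let $\cC(r)$ be the probability that two independent uniform points have $T$-images within distance $r$. Theorem \ref{thm1} bounds the relative entropy of every marginal of $\rho_N$ in terms of $\cC$. For the lower bounds we assume that $p$ is piecewise Lipschitz with jumps and that no function $h(x,\cdot)$ is constant. Theorem \ref{thm2} shows that, if there is one jump and $\cC(r)\asymp r^D$ with $0<D<1$, the size of chaos is $N^{(1+D)/2}$. Every exponent strictly between $1/2$ and $1$ occurs.

Our main result, Theorem \ref{thm3}, treats smooth $f,h$ for which the critical points of $T$ have maximal order $\ell<\infty$ and satisfy a non-resonance condition. It gives the total variation error, up to constants, for every $k$. In the quadratic case $\ell=2$, this error has order
\[
\begin{cases}
kN^{-3/4}, & 1\le k\le \sqrt N,\\
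\sqrt{k/N}, & \sqrt N\le k\le N/\log^2N,\\
k\log N/N, & N/\log^2N\le k\le N/\log N,
\end{cases}
\]
and it tends to $1$ when $k\gg N/\log N$. For $\ell\ge3$, fixed marginals converge at the rate $N^{-1/2-1/(2\ell)}$ and the size of chaos is $N^{1/2+1/\ell}$. Thus the rate $k/N$ and the range $k=o(N)$ both fail for some analytic maps with arbitrarily weak coupling, although the mean field has fluctuations of the usual size $N^{-1/2}$. The theorem improves the bound of \cite{TT} for each system it covers. Since $\ell$ can be arbitrarily large, it also shows that the exponent $1/2$ in that bound is optimal over the class of analytic maps. To our knowledge, this dependence of propagation of chaos on critical points has not been observed before.

The mechanism is the following. A critical point creates a spike in the density of $T_*\rho$, as is familiar from unimodal maps \cite{Ruelle}, and a jump of $p$ turns the spike into a cusp of $\rho$. The fluctuation of the mean field displaces this cusp by an amount of order $N^{-1/2}$, which is the same for all particles. It is classical in statistics that the location of such a cusp can be estimated faster than a regular parameter \cite{IH}, so $o(N)$ particles suffice to detect the displacement.

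The main difficulty is to show that nothing can be detected earlier. The usual comparison of one-step transition kernels costs an entropy of order $\sqrt N$ when $p$ jumps, whatever the map. To do better one has to average over the previous positions, but these are the variables that generate the mean field. We separate their two roles by revealing their binary digits one at a time. The $n$-th digits move the field by about $2^{-n}N^{-1/2}$, while the digits not yet revealed still smooth out the jump.

Section \ref{sec1} contains the hypotheses, the statements and some examples. Theorems \ref{thm1}, \ref{thm2} and \ref{thm3} are proved in Sections \ref{sec2}, \ref{sec3} and \ref{sec4}, respectively.

\section{Hypotheses and main results}\label{sec1}

Let $d$ be the usual distance on $\T=\mathbb R/\mathbb Z$, and let $d_W$ be the associated $1$-Wasserstein distance. We identify absolutely continuous measures with their densities and write $\nu(\phi)=\int\phi\,d\nu$.

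\begin{hypothesis}\label{H1}
The maps $f\colon\T\to\T$ and $h\colon\T^2\to\mathbb R$ are Lipschitz, and
\begin{equation}\label{chain}
x_i^{n+1}=f(x_i^n)+\frac1N\sum_{j=1}^Nh(x_i^n,x_j^n)+\omega_i^n\mod 1,\qquad i=1,\dots,N.
\end{equation}
The $\omega_i^n$ are i.i.d.\ with a density $p\in\operatorname{BV}(\T)$. For some $c\in(0,1)$ we have $p\ge c$ and
\[
\kappa:=(1-c)\bigl(\Lip(f)+\Lip_1(h)+\Lip_2(h)\bigr)<1,
\]
where $\Lip_i(h)$ is the Lipschitz constant of $h$ in its $i$-th variable.
\end{hypothesis}

For a probability measure $\nu$, a map $S\colon\T\to\T$ and a finite signed measure $g$, set
\[
T_\nu(x)=f(x)+\int h(x,y)\,\nu(dy),\qquad L_Sg(z)=\int p(z-S(y))\,g(dy).
\]
The self-consistent transfer operator is $\cP\nu=L_{T_\nu}\nu$. It contracts $d_W$ by the factor $\kappa$ (see \cite{TT}, or \eqref{sto} below), so it has a unique fixed point $\rho$. By Doeblin's condition, \eqref{chain} has a unique invariant measure $\rho_N$, which is therefore exchangeable. Let $\pi_k\rho_N$ be its marginal on the first $k$ coordinates. We study
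\[
\Delta_{k,N}=\sup_{A\subset\T^k}\bigl|\pi_k\rho_N(A)-\rho^{\otimes k}(A)\bigr|,\qquad H_{k,N}=H(\pi_k\rho_N\,|\,\rho^{\otimes k}),
\]
where $H$ denotes relative entropy. We put $T=T_\rho$, $\sigma=T_*\Leb$ and
\[
\cC(r)=\Leb\bigl\{(y,y')\in\T^2\colon d(Ty,Ty')\le r\bigr\}.
\]
This is the correlation integral of $\sigma$, in the sense of \cite{GP}. Constants $C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $f,h,p,c$, but never on $k$ or $N$.

\begin{theorem}\label{thm1}
Under Hypothesis \ref{H1}, for all $N\ge4$ and $1\le k\le N$,
\begin{equation}\label{entropybound}
H_{k,N}\lesssim\frac{k}{\sqrt N}\int_{1/N}^{1/\sqrt N}\cC(r)\,\frac{dr}{r}.
\end{equation}
In particular, if $\cC(r)\lesssim r^D$ for some $D\in(0,1]$, then $H_{k,N}\lesssim kN^{-(1+D)/2}$.
\end{theorem}

If $T$ is $C^1$ without critical points, one can take $D=1$. Then $H_{N,N}$ is bounded, and $\Delta_{k,N}\to0$ for all $k=o(N)$. The same holds for every $T$ if $p$ is Lipschitz on $\T$ (Remark \ref{rem}). For lower bounds we need jumps, and a mean field that does fluctuate.

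\begin{hypothesis}\label{H2}
There is a finite non-empty set $\Sigma\subset\T$ such that $p$ is Lipschitz on each of the intervals into which $\Sigma$ cuts $\T$, and has a jump $J_s\ne0$ at each $s\in\Sigma$. For every $x\in\T$, the function $h(x,\cdot)$ is not constant.
\end{hypothesis}

\begin{theorem}\label{thm2}
Assume Hypotheses \ref{H1} and \ref{H2}. Suppose that $p$ has exactly one jump and that $\cC(r)\asymp r^D$ for $0<r\le1$, where $0<D<1$. Then, for all large $N$ and all $1\le k\le N$,
\[
H_{k,N}\asymp kN^{-(1+D)/2}.
\]
Moreover, for a sequence $k=k(N)$, we have $\Delta_{k,N}\to0$ if and only if $k=o(N^{(1+D)/2})$.
\end{theorem}

The \emph{order} of a critical point $x$ of a smooth map $T$ is the least $j\ge2$ with $T^{(j)}(x)\neq0$.

\begin{hypothesis}\label{H3}
The maps $f$ and $h$ are $C^\infty$. The critical points of $T$ form a finite non-empty set, all have finite order, and the largest order is $\ell$. There are a critical point $x_*$ of order $\ell$ and a point $s_*\in\Sigma$ such that
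\begin{equation}\label{nonres}
T(x)+s\ne T(x_*)+s_*
\end{equation}
for every other pair $(x,s)$ with $T'(x)=0$ and $s\in\Sigma$.
\end{hypothesis}

The non-resonance condition \eqref{nonres} prevents the cusp of $\rho$ at $T(x_*)+s_*$ from being cancelled by another one.

\begin{theorem}\label{thm3}
Assume Hypotheses \ref{H1}, \ref{H2} and \ref{H3}, and set
\[
k_N=\begin{cases}N/\log N,&\ell=2,\\ N^{\frac12+\frac1\ell},&\ell\ge3.\end{cases}
\]
Then the following statements hold.
\begin{enumerate}
\item For all large $N$ and all $1\le k\le N$,
\begin{equation}\label{main}
\Delta_{k,N}\asymp\min\left\{1,\ N^{-\frac1{2\ell}}\min\Bigl(\frac{k}{\sqrt N},\frac{\sqrt k}{N^{1/4}}\Bigr)+\frac{k}{k_N}\right\}.
\end{equation}
\item For a sequence $k=k(N)$, we have $\Delta_{k,N}\to0$ if and only if $k/k_N\to0$, and $\Delta_{k,N}\to1$ if and only if $k/k_N\to\infty$.
\item For all large $N$, $H(\rho_N\,|\,\rho^{\otimes N})\asymp N/k_N$.
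\end{enumerate}
\end{theorem}

\begin{example}
Let $p=\frac12+\one_{[0,1/2)}$, $f(x)=\frac15\cos2\pi x$ and $h(x,y)=\varepsilon\sin2\pi(y-x)$. Then $T$ is $O(\varepsilon)$-close to $f$ in $C^2$, and the four points $\pm\frac15$, $\pm\frac15+\frac12$ are distinct. Hence Theorem \ref{thm3} applies with $\ell=2$ for every small $\varepsilon\ne0$.

If instead $h(x,y)=\varepsilon\sin2\pi y$, then $T-f$ is constant. For small $a,\varepsilon>0$, the choice $f(x)=a\sin^\ell\pi x$ gives any even $\ell$ in Theorem \ref{thm3}. The choice $f(x)=a|\sin\pi x|^{2/D}$, with $p(x)=\frac12+x$ on $[0,1)$, gives any $D\in(0,1)$ in Theorem \ref{thm2}.
\end{example}

\section{Proof of Theorem \ref{thm1}}\label{sec2}

We begin with notation and estimates common to all the proofs. Put $\delta=N^{-1/2}$. We write $B(w,r)$ for closed balls in $\T$, $\|\cdot\|_q$ for Lebesgue norms on $\T$, and $\|\cdot\|_{L^q}$ for norms of random variables. We take $p$ right-continuous. Its derivative $p'$ is a measure of total variation $\Var(p)$.

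For bounded $\phi$, let $K\phi(a)=\int\phi(z)p(z-a)\,dz$. Then $(K\phi)'(a)=-\int\phi(a+s)\,p'(ds)$, and
\begin{equation}\label{K}
\|K\phi\|_\infty\le\|p\|_\infty\|\phi\|_1,\qquad\|(K\phi)'\|_q\le\Var(p)\|\phi\|_q,\qquad\Lip(K\phi)\le(1-c)\Lip(\phi).
\end{equation}
The last bound, taken from \cite{TT}, follows by subtracting $c$ from $p$. Since $\cP\nu(\phi)=\nu(K\phi\circ T_\nu)$,
\begin{equation}\label{sto}
|\cP\nu(\phi)-\cP\nu'(\phi)|\le\frac{\kappa}{1-c}\Lip(K\phi)\,d_W(\nu,\nu').
\end{equation}
Next, $|p(a-t)-p(a)|\le|p'|(B(a,|t|))$. By Minkowski's inequality, for $g\ge0$, $\zeta\colon\T\to\mathbb R$ and $1\le q\le\infty$,
\begin{equation}\label{shift}
\|(L_{S+\zeta}-L_S)g\|_q\le\Var(p)\Bigl\|\int\one_{B(S(y),|\zeta(y)|)}\,g(y)\,dy\Bigr\|_q.
\end{equation}
We will also use that
\begin{equation}\label{doubling}
\cC(\lambda r)\lesssim\lambda\,\cC(r)\qquad(\lambda\ge1,\ 0<r\le1).
\end{equation}
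To see this, cut $\T$ into equal arcs of length in $[r/2,r]$, with $\sigma$-masses $\sigma_a$. Then $\sum_a\sigma_a^2\le\cC(r)$, each arc is within distance $\lambda r$ of $O(\lambda)$ arcs, and $2\sigma_a\sigma_b\le\sigma_a^2+\sigma_b^2$. Taking $\lambda=1/r$ in \eqref{doubling} gives $\cC(r)\gtrsim r$.

Finally, recall Han's inequality \cite[Chapter 4]{BLM}: for an exchangeable $\mu$, the ratio $H(\pi_k\mu\,|\,\rho^{\otimes k})/k$ is non-decreasing in $k$.

Let $X,Y,Z\in\T^N$ be three consecutive states of the stationary chain, and let $\mu_X,\mu_Y$ be the empirical measures of $X,Y$. Given $X$, the $Y_i$ are independent with densities
\[
g_i=p\bigl(\cdot-T_{\mu_X}(X_i)\bigr).
\]
The densities $g_i$, $\rho$ and $\pi_1\rho_N$ take values in $[c,\|p\|_\infty]$. Define
\[
\xi(y)=(\mu_Y-\rho)(h(y,\cdot)),\qquad\xi_i(y)=\xi(y)+\frac{h(y,y)-h(y,Y_i)}{N}.
\]
Given $(X,Y)$, the $Z_i$ are independent with densities $p(\cdot-(T+\xi)(Y_i))$. The function $\xi_i$ does not depend on $Y_i$, and $\xi_i(Y_i)=\xi(Y_i)$. Note that $\|\xi\|_\infty\lesssim d_W(\mu_Y,\rho)$.

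The first lemma follows from a standard recursion; compare \cite{Vuckovic}.

\begin{lemma}\label{moments}
For every $1\le q<\infty$ and every bounded measurable $\phi$,
\[
\|d_W(\mu_Y,\rho)\|_{L^q}\le C_q\delta,\qquad\|(\mu_Y-\rho)(\phi)\|_{L^q}\le C_q\delta\|\phi\|_\infty.
\]
\end{lemma}

\begin{proof}
Since $N^{-1}\sum_ig_i=\cP\mu_X$, Hoeffding's inequality, applied conditionally on $X$, gives
\[
\|(\mu_Y-\cP\mu_X)(\phi)\|_{L^q}\le C_q\delta\|\phi\|_\infty.
\]
As $d_W(\nu,\nu')\le\int_0^1|(\nu-\nu')([0,t])|\,dt$, we obtain
\[
\|d_W(\mu_Y,\rho)\|_{L^q}\le C_q\delta+\kappa\|d_W(\mu_X,\rho)\|_{L^q}.
\]
The first claim follows by stationarity. For the second, \eqref{K} and \eqref{sto} give $|(\cP\mu_X-\rho)(\phi)|\lesssim\|\phi\|_\infty d_W(\mu_X,\rho)$.
\end{proof}

Let $\mathcal D_n$ be the partition of $\T$ into $2^n$ dyadic arcs. For $I\in\mathcal D_n$, put $g_{i,I}=g_i\one_I/g_i(I)$. The next lemma is where the correlation integral appears.

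\begin{lemma}\label{key}
Let $n\ge0$ and $r=2^{-n}\delta$. If $\zeta$ is a random function with $\sup_y\|\zeta(y)\|_{L^3}\lesssim r$, then, uniformly in $n$,
\[
\E\sum_{I\in\mathcal D_n}g_i(I)\,\bigl\|(L_{T+\xi_i+\zeta}-L_{T+\xi_i})g_{i,I}\bigr\|_2^2\lesssim\delta\,\cC(r).
\]
\end{lemma}

\begin{proof}
For $y,y'$ in the same arc $I$, set $R=|\zeta(y)|+|\zeta(y')|+|\xi_i(y)-\xi_i(y')|$. Lemma \ref{moments}, applied to $h(y,\cdot)-h(y',\cdot)$, gives $\|R\|_{L^3}\lesssim r$. The balls
\[
B\bigl((T+\xi_i)(y),|\zeta(y)|\bigr)\quad\text{and}\quad B\bigl((T+\xi_i)(y'),|\zeta(y')|\bigr)
\]
meet in a set of measure at most $2R\,\one_{\{d(Ty,Ty')\le R\}}$. Also $g_i(I)\|g_{i,I}\|_\infty^2\lesssim2^n$. Expanding the square in \eqref{shift}, we bound the quantity in the statement by a constant times
\[
2^n\iint\min\Bigl(r,\frac{r^3}{d(Ty,Ty')^2}\Bigr)dy\,dy'\lesssim2^nr\sum_{j\ge0}4^{-j}\cC(2^jr).
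\]
The claim follows from \eqref{doubling}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By Han's inequality it is enough to consider $k=N$.

\medskip
\textbf{Step 1: reduction to two steps of the chain.}
Let $\theta=c/(2\|p\|_\infty)\le\frac12$, and for $a\in\T$ let
\[
\tilde p_a=\frac{p(\cdot-a)-\theta\rho}{1-\theta}.
\]
This is a probability density with values in $[c/2,2\|p\|_\infty]$. Given $(X,Y)$, let $\tilde Z$ have independent coordinates with densities $\tilde p_{(T+\xi)(Y_i)}$. Replace each coordinate of $\tilde Z$, independently with probability $\theta$, by a fresh sample from $\rho$. The resulting vector has law $\rho_N$. By convexity and Han's inequality,
\[
H_{N,N}\le(1-\theta)H\bigl(\operatorname{Law}(\tilde Z)\,|\,\rho^{\otimes N}\bigr).
\]
The Markov kernel $Q(x,\cdot)=\int p(y-Tx)\,\tilde p_{Ty}\,dy$ preserves $\rho$. The chain rule for the pair $(X,\tilde Z)$ therefore gives
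\[
H\bigl(\operatorname{Law}(\tilde Z)\,|\,\rho^{\otimes N}\bigr)\le H_{N,N}+\mathcal E,\qquad\mathcal E:=\E\,H\Bigl(\operatorname{Law}(\tilde Z|X)\,\Big|\,\bigotimes_iQ(X_i,\cdot)\Bigr).
\]
Since $\rho_N$ has a bounded density, $H_{N,N}$ is finite. We conclude that $H_{N,N}\le\mathcal E/\theta$.

\medskip
\textbf{Step 2: revealing the digits of $Y$.}
Let $M=\lfloor\log_2\sqrt N\rfloor$. For $0\le n\le M$, let $Y_i^{(n)}$ be the arc of $\mathcal D_n$ containing $Y_i$. Set $Y_i^{(M+1)}=Y_i$ and $Y^{(n)}=(Y_i^{(n)})_{i\le N}$. Let $q_{i,n}$ be the conditional density of $\tilde Z_i$ given $(X,Y^{(n)})$. For $n\ge1$, let $\bar q_{i,n}$ be its conditional density given $(X,Y^{(n-1)},Y_i^{(n)})$.

Write $\cI$ for mutual information. All the terms below are finite, because the conditional densities of $\tilde Z$ are bounded above and below. Since the $\tilde Z_i$ are independent given $(X,Y)$,
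\[
\mathcal E=\sum_i\E\,H\bigl(q_{i,0}\,|\,Q(X_i,\cdot)\bigr)+\sum_i\cI(\tilde Z_i;Y\,|\,X)-\cI(\tilde Z;Y\,|\,X).
\]
Expand the last two terms by the chain rule along $Y^{(1)},\dots,Y^{(M+1)}$. The coordinates of $Y^{(n)}$ are independent given $(X,Y^{(n-1)})$, so
\[
\cI(\tilde Z;Y^{(n)}\,|\,X,Y^{(n-1)})\ge\sum_i\cI(\tilde Z_i;Y_i^{(n)}\,|\,X,Y^{(n-1)}).
\]
Moreover,
\[
\cI(\tilde Z_i;Y^{(n)}\,|\,X,Y^{(n-1)})-\cI(\tilde Z_i;Y_i^{(n)}\,|\,X,Y^{(n-1)})=\E\,H(q_{i,n}\,|\,\bar q_{i,n}).
\]
Using $H(q\,|\,\bar q)\le\int(q-\bar q)^2/\bar q$, we arrive at
\begin{equation}\label{reveal}
\mathcal E\lesssim\sum_i\E\|q_{i,0}-Q(X_i,\cdot)\|_2^2+\sum_i\sum_{n=1}^{M+1}\E\|q_{i,n}-\bar q_{i,n}\|_2^2.
\end{equation}

\medskip
\textbf{Step 3: the cost of each digit.}
Fix $i$ and $1\le n\le M+1$, and let $\zeta=\E[\xi_i\,|\,X,Y^{(n-1)}]-\xi_i$. Given $(X,Y^{(n-1)})$, each $\zeta(y)$ is a sum of $N-1$ independent centred variables of size $O(2^{-n}/N)$. Hence $\|\zeta(y)\|_{L^3}\lesssim2^{-n}\delta$. Given $X$, the pair $(\xi_i,\zeta)$ is independent of $Y_i$.

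Suppose $n\le M$ and write $I=Y_i^{(n)}$. Then
\[
(1-\theta)q_{i,n}+\theta\rho=\E\bigl[L_{T+\xi_i}g_{i,I}\,\big|\,X,Y^{(n)}\bigr].
\]
The function $L_{T+\xi_i+\zeta}g_{i,I}$ is determined by $(X,Y^{(n-1)},Y_i^{(n)})$, and $\bar q_{i,n}$ is the best mean square approximation of $q_{i,n}$ by a function of these variables. By Jensen's inequality and Lemma \ref{key},
\[
\E\|q_{i,n}-\bar q_{i,n}\|_2^2\lesssim\E\bigl\|(L_{T+\xi_i+\zeta}-L_{T+\xi_i})g_{i,I}\bigr\|_2^2\lesssim\delta\,\cC(2^{-n}\delta).
\]
For $n=M+1$, compare $q_{i,n}=\tilde p_{(T+\xi_i)(Y_i)}$ with $\tilde p_{(T+\xi_i+\zeta)(Y_i)}$. Since $\|\tilde p_a-\tilde p_b\|_2^2\lesssim d(a,b)$, this term is at most $C\,\E|\zeta(Y_i)|\lesssim2^{-M}\delta\lesssim\delta^2$. Finally,
\[
(1-\theta)\bigl(q_{i,0}-Q(X_i,\cdot)\bigr)=\E\bigl[(L_{T+\xi_i}-L_T)g_i\,|\,X\bigr]+L_T\bigl(g_i-p(\cdot-TX_i)\bigr).
\]
The first term is covered by Lemma \ref{key} with $n=0$ and $\zeta=-\xi_i$. The second is uniformly $O(d_W(\mu_X,\rho))$, so its mean square is $O(\delta^2)$.

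Since $\delta\lesssim\cC(\delta)$, Step 1 and \eqref{reveal} yield
\[
H_{N,N}\lesssim N\delta\sum_{n=0}^M\cC(2^{-n}\delta).
\]
By \eqref{doubling}, the sum is at most a constant times the integral in \eqref{entropybound}.
\end{proof}

\begin{remark}\label{rem}
If $p$ is Lipschitz on $\T$, then $\|(L_{S+\zeta}-L_S)g\|_2^2\lesssim\int\zeta^2g$ for every probability density $g$. Lemma \ref{key} then holds with the bound $4^{-n}\delta^2$, and the same proof gives $H_{N,N}\lesssim1$.
\end{remark}

\section{Proof of Theorem \ref{thm2}}\label{sec3}

We first relate $\Delta_{k,N}$ to the error in the first marginal. Set
\[
u=\pi_1\rho_N-\rho,\qquad\Lambda_k=\frac12\int\Bigl|\sum_{i=1}^k\frac u\rho(x_i)\Bigr|\,\rho^{\otimes k}(dx).
\]
The sum $A$ inside the absolute value has i.i.d.\ centred terms. Thus $\E A^2\asymp k\|u\|_2^2$ and $\E A^4\lesssim\|u\|_\infty^2\E A^2+(\E A^2)^2$. H\"older's inequality gives $\E|A|\ge(\E A^2)^{3/2}(\E A^4)^{-1/2}$, whence
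\begin{equation}\label{Lambda}
\min\Bigl(\frac{k\|u\|_2^2}{\|u\|_\infty},\sqrt k\|u\|_2\Bigr)\lesssim\Lambda_k\lesssim\min\bigl(k\|u\|_1,\sqrt k\|u\|_2\bigr).
\end{equation}
We also have $u=\E(L_{T+\xi_1}-L_T)g_1+L_Tu$, and $\|u\|_1\lesssim\delta$ by Lemma \ref{moments}. So \eqref{shift} gives
\begin{equation}\label{usup}
\|u\|_\infty\lesssim\delta+\E\sup_w\sigma\bigl(B(w,\|\xi_1\|_\infty)\bigr).
\end{equation}

The following auxiliary estimate does not involve the dynamics. We derive it from second order concentration for product measures, by the entropy method of \cite{BLM,GS}.

\begin{lemma}\label{linear}
For $k\le N/4$, we have $|\Delta_{k,N}-\Lambda_k|\lesssim\frac kN(1+H_{N,N})$.
\end{lemma}

\begin{proof}
In this proof $\E$ is integration against $\rho^{\otimes N}$. Let $A$ and $A^{(i)}$ be bounded functions such that $A^{(i)}$ does not depend on $x_i$ and $|A-A^{(i)}|\le1$. Put $V=\sum_i(A-A^{(i)})^2$. For $0<\lambda\le1$, the modified logarithmic Sobolev inequality \cite[Theorem 6.6]{BLM} and the variational formula for entropy give, respectively,
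\[
\Ent(e^{\lambda A})\le\lambda^2\E[Ve^{\lambda A}]\le\frac{\lambda^2}{2}\bigl(\Ent(e^{\lambda A})+\E e^{\lambda A}\log\E e^{2V}\bigr).
\]
Hence the derivative of $\lambda^{-1}\log\E e^{\lambda A}$ is at most $\log\E e^{2V}$, and
\begin{equation}\label{ES}
\log\E e^{A-\E A}\le\log\E e^{2V}.
\end{equation}

Fix $\psi\colon\T^k\to[-1,1]$. Let $t=2k/N\le\frac12$, and let $b_1,\dots,b_N$ be independent Bernoulli variables of mean $t$. Let $G(b,x)$ be the value of $\psi$ at the first $k$ coordinates $x_i$ with $b_i=1$, and let $G=0$ if there are fewer than $k$ of them. Define
\[
F=\E_bG,\qquad R=F-\E F-\sum_i\bigl(\E[F|x_i]-\E F\bigr).
\]
By exchangeability,
\[
\rho_N(R)=\PP\Bigl(\sum_ib_i\ge k\Bigr)\Bigl[\pi_k\rho_N(\psi)-\int\psi\Bigl(1+\sum_{i\le k}\frac u\rho(x_i)\Bigr)d\rho^{\otimes k}\Bigr].
\]
The probability is at least $1-e^{-1/4}$ by Chernoff's bound. Since $\pm\lambda\rho_N(R)/t\le H_{N,N}+\log\E e^{\pm\lambda R/t}$, it suffices to show that $\E e^{\pm\lambda R/t}\le C$ for an absolute constant $\lambda>0$.

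Let $\partial_i$ denote the difference between the values at $b_i=1$ and $b_i=0$. Put $a_i=\E_b\partial_iG$ and $a_{ij}=\E_b\partial_i\partial_jG$, so that $a_{ii}=0$. Bessel's inequality in the variables $b$, applied to $G$ and to $\partial_jG$, gives at every $x$
\begin{equation}\label{bessel}
t\sum_ia_i^2\le2,\qquad t\sum_ia_{ij}^2\le8,\qquad t^2\sum_{i,j}a_{ij}^2\le8.
\end{equation}
The functions $F-ta_j$ and $a_i-ta_{ij}$, for $i\ne j$, are averages with $b_j=0$, so they do not depend on $x_j$. Set
\[
\bar a_i=\E[a_i|x_i],\qquad A_i=a_i-\bar a_i\in[-4,4],\qquad W=\sum_iA_i^2.
\]
Then $R-tA_i$ does not depend on $x_i$, and \eqref{ES} gives $\E e^{\pm\lambda R/t}\le\E e^{2\lambda^2W}$ for $\lambda\le\frac14$. It remains to bound an exponential moment of $W$.

The Efron--Stein inequality and \eqref{bessel} give $\E W\le8$. The function $W_j=\sum_{i\ne j}(A_i-ta_{ij})^2$ does not depend on $x_j$, and
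\[
W-W_j=A_j^2+2t\sum_iA_ia_{ij}-t^2\sum_ia_{ij}^2.
\]
By \eqref{bessel} and the Cauchy--Schwarz inequality,
\[
|W-W_j|\le20+6\sqrt{tW},\qquad\sum_j(W-W_j)^2\le C(1+W).
\]
Let $W'=\min(W,12/t)$ and $W_j'=\min(W_j,12/t)$. If $W'\ne W'_j$ for some $j$, then $tW\le22+3\sqrt{tW}$, so that $tW\le C$ and $W\le CW'$. Thus $|W'-W_j'|\le C$ and $\sum_j(W'-W_j')^2\le C(1+W')$ everywhere. For small $\lambda$, \eqref{ES} and Jensen's inequality give
\[
\log\E e^{\lambda W'}\le8\lambda+\log\E e^{2C\lambda^2(1+W')}\le1+\tfrac12\log\E e^{\lambda W'},
\]
so $\E e^{\lambda W'}\le e^2$.

Finally, $U=\sum_i\bar a_i^2$ is a sum of independent variables in $[0,4]$ with $\E U\le2/t$, so $\E e^{U/4}\le e^{1/t}$. Since $W\le4/t+2U$, we have $W-W'\le2(U-4/t)_+$ and $\E e^{(W-W')/8}\le2$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

Let $\sigma_N$ be the law of $(T+\xi)(Y_1)$, so that $u=p*(\sigma_N-T_*\rho)$. The next lemma says that the fluctuations of the field smooth out $\sigma_N$ below the scale $\delta$.

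\begin{lemma}\label{smooth}
Assume Hypotheses \ref{H1} and \ref{H2}, and let $0<\gamma<1$. For all $w\in\T$ and $\delta\le\eta\le1$,
\[
\sigma_N(B(w,\eta\delta))\le C_\gamma\,\eta^\gamma\sum_{j\ge0}4^{-j}\sigma(B(w,2^j\delta)).
\]
\end{lemma}

\begin{proof}
Given $X$, the variables $h(y,Y_j)$ are bounded and independent. Their variances are at least $c$ times the Lebesgue variance of $h(y,\cdot)$, which is bounded below uniformly in $y$ by compactness. By the Berry--Esseen theorem, for every $y$ and every interval $J\subset\mathbb R$,
\begin{equation}\label{anti}
\PP(\xi_1(y)\in J)+\PP(\xi(y)\in J)\lesssim|J|/\delta+\delta.
\end{equation}
As $\xi_1$ is bounded, the probability $P(y)=\PP(Ty+\xi_1(y)\in B(w,\eta\delta))$ is $O(\eta)$. By Lemma \ref{moments} it is also at most $C_q(1+d(Ty,w)/\delta)^{-q}$. Taking $q=2/(1-\gamma)$ and interpolating, we get
\[
P(y)\le C_\gamma\eta^\gamma(1+d(Ty,w)/\delta)^{-2}.
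\]
Since $Y_1$ and $\xi_1$ are independent given $X$, we have $\sigma_N(B(w,\eta\delta))\le\|p\|_\infty\int P(y)\,dy$. The claim follows.
\end{proof}

The jumps of $p$ transmit this smoothing to $u$. For $0<r<\frac12$, put $\Psi_r(w)=(\sigma_N-T_*\rho)(B(w,r))$. Then $u(\cdot+r)-u(\cdot-r)=p'*\Psi_r$ and $\|\Psi_r\|_1\le4r$. Under Hypothesis \ref{H2}, it follows that for almost every $z$
\begin{equation}\label{increment}
u(z+r)-u(z-r)=\sum_{s\in\Sigma}J_s\Psi_r(z-s)+O(r).
\end{equation}
By Fubini's theorem we also have
\begin{equation}\label{L2}
r\,\cC(r)\le\|\sigma(B(\cdot,r))\|_2^2\le2r\,\cC(2r),
\end{equation}
where the upper bound holds for all $r>0$.

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $\beta=(1+D)/2<1$, fix $\gamma\in(\beta,1)$ and take $r=\eta\delta$. Since $T_*\rho\ge c\sigma$, Lemma \ref{smooth} and \eqref{L2} give
\[
\|\Psi_r\|_2\ge\bigl(C^{-1}\eta^\beta-C\eta^\gamma\bigr)\delta^\beta.
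\]
Fix $\eta$ so small that the bracket is positive. The sum in \eqref{increment} has a single term and $\delta=o(\delta^\beta)$, so $\|u\|_2^2\gtrsim\delta^{2\beta}=N^{-\beta}$ for large $N$. Both $\rho$ and $\pi_1\rho_N$ are bounded above and below, so $H_{1,N}\asymp\|u\|_2^2$. Han's inequality and Theorem \ref{thm1} now yield
\[
kN^{-\beta}\lesssim kH_{1,N}\le H_{k,N}\lesssim kN^{-\beta}.
\]

If $k=o(N^\beta)$, then $\Delta_{k,N}\to0$ by Pinsker's inequality. Conversely, $\sigma(B(w,r))^2\le\cC(2r)\lesssim r^D$, so $\|u\|_\infty\to0$ by \eqref{usup}. Fix $a>0$ and take $k=\lfloor aN^\beta\rfloor$. By \eqref{Lambda} and Lemma \ref{linear},
\[
\liminf_{N\to\infty}\Delta_{k,N}\ge C^{-1}\sqrt a-Ca,
\]
which is positive for every small $a$. Since $\Delta_{k,N}$ is non-decreasing in $k$, it cannot tend to zero unless $k=o(N^\beta)$.
\end{proof}

\section{Proof of Theorem \ref{thm3}}\label{sec4}

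Throughout this section $N$ is large, and we write
\[
\alpha=1/\ell\le\tfrac12,\qquad v_*=T(x_*),\qquad z_*=v_*+s_*.
\]
Since $h$ is smooth, $\|\xi\|_{C^\ell}\lesssim d_W(\mu_Y,\rho)$, so the moments of $\|\xi\|_{C^\ell}$ are controlled by Lemma \ref{moments}.

We need a bound on $\mu_Y-\rho$ that allows the test function to depend on $Y$. For $0<r\le1$, define $\Xi_r\ge0$ by
\[
\Xi_r^2=\frac r{\delta^2}\sum_{n\in\mathbb Z}\frac{|(\mu_Y-\rho)(e^{2\pi in\,\cdot})|^2}{1+r^2n^2}.
\]
Lemma \ref{moments} gives $\E\,\Xi_r^2\le C$, uniformly in $r$. By the Cauchy--Schwarz inequality, simultaneously for all Lipschitz $F$,
\begin{equation}\label{fourier}
|(\mu_Y-\rho)(F)|\le\delta\,\Xi_r\bigl(r^{-1/2}\|F\|_2+r^{1/2}\|F'\|_2\bigr).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm3}]
We first determine the order of $\Lambda_k$, and then construct a statistic that detects the displacement of the cusp.

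\medskip
\textbf{Step 1: the entropy and the cusp.}
The density of $\sigma$ at $w$ is $O(\sum_vd(w,v)^{\alpha-1})$, where $v$ runs over the critical values of $T$. Hence
\begin{equation}\label{mass}
\sigma(B(w,r))\lesssim\sum_vr\,(r+d(w,v))^{\alpha-1}\lesssim r^\alpha.
\end{equation}
By \eqref{L2}, for $r<\frac12$ we obtain $\cC(r)\lesssim r\log(1/r)$ if $\ell=2$, and $\cC(r)\lesssim r^{2\alpha}$ if $\ell\ge3$. Theorem \ref{thm1} and \eqref{usup} give
\begin{equation}\label{upper}
H_{k,N}\lesssim k/k_N,\qquad\|u\|_\infty\lesssim\delta^\alpha.
\end{equation}

Take $r=\eta\delta$ and $z\in B(z_*,r/2)$. By Lemma \ref{smooth} and \eqref{mass}, every ball of radius $r$ has $\sigma_N$-measure $O(\eta^{3/4}\delta^\alpha)$. On the other hand,
\[
T_*\rho(B(z-s_*,r))\ge c\,\sigma(B(v_*,r/2))\gtrsim r^\alpha.
\]
For $s\in\Sigma\setminus\{s_*\}$, the point $z_*-s$ is not a critical value by \eqref{nonres}, so $T_*\rho(B(z-s,r))\lesssim r$. Thus \eqref{increment} gives, for almost every such $z$,
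\[
|u(z+r)-u(z-r)|\ge\bigl(C^{-1}\eta^\alpha-C\eta^{3/4}\bigr)\delta^\alpha-C\delta.
\]
Fixing $\eta$ small and integrating the square over $z$, we find
\begin{equation}\label{ulower}
\|u\|_2^2\gtrsim\delta^{1+2\alpha}.
\end{equation}

\medskip
\textbf{Step 2: the bound $\|u\|_1\lesssim\delta^{1+\alpha}$.}
Let $\phi$ be smooth with $\|\phi\|_\infty\le1$. Put $\Phi=K\phi$, $F_\xi=\Phi\circ(T+\xi)$ and $F_0=\Phi\circ T$, and recall that $\|\Phi'\|_\infty\le\Var(p)$. By stationarity, $\pi_1\rho_N(\phi)=\E\,\mu_Y(F_\xi)$ and $\rho(\phi)=\rho(F_0)$. Hence
\begin{equation}\label{split}
u(\phi)=u(F_0)+\E\,\rho(F_\xi-F_0)+\E\,(\mu_Y-\rho)(F_\xi-F_0).
\end{equation}
The function $F_\xi-F_0$ is $O(\|\xi\|_\infty)$ and its derivative is $O(1)$. By \eqref{fourier} with $r=\delta$, the last term in \eqref{split} is $O(\delta^{3/2})$.

Let $\tau=\|\xi\|_{C^2}$. We claim that
\begin{equation}\label{taylor}
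\bigl|\rho(F_\xi-F_0-\xi\,\Phi'\circ T)\bigr|\lesssim\tau^{1+\alpha}.
\end{equation}
The integrand is $O(\tau)$, so we may assume that $\tau$ is positive and small. For the same reason, the points within distance $\tau^\alpha$ of the critical set contribute $O(\tau^{1+\alpha})$. The remaining set $\mathcal O$ is a union of boundedly many arcs, and
\[
\inf_{\mathcal O}|T'|\gtrsim\tau^{1-\alpha},\qquad\int_{\mathcal O}\frac{|T''|+\tau}{|T'|^2}\lesssim\tau^{\alpha-1}.
\]
In particular, $|T'+t\xi'|\ge|T'|/2$ on $\mathcal O$ for $0\le t\le1$. The density $\rho=p*T_*\rho$ has bounded variation. Therefore $G_t=\xi^2\rho/(T'+t\xi')$ has supremum and variation $O(\tau^{1+\alpha})$ on each arc of $\mathcal O$. By Taylor's formula, the contribution of $\mathcal O$ equals
\[
\int_0^1(1-t)\int_{\mathcal O}\bigl(\Phi'\circ(T+t\xi)\bigr)'\,G_t\,dy\,dt,
\]
and an integration by parts proves \eqref{taylor}.

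We have $|\E\,\xi(y)|=|u(h(y,\cdot))|\le\Lip_2(h)\,d_W(\pi_1\rho_N,\rho)$. So \eqref{split} and \eqref{taylor} give
\[
|u(\phi)|\le\frac\kappa{1-c}\Lip(\Phi)\,d_W(\pi_1\rho_N,\rho)+C\delta^{1+\alpha}.
\]
First take the supremum over smooth $1$-Lipschitz $\phi$ with $\phi(0)=0$. By \eqref{K} and $\kappa<1$, this gives $d_W(\pi_1\rho_N,\rho)\lesssim\delta^{1+\alpha}$. Then take the supremum over all smooth $\phi$ with $\|\phi\|_\infty\le1$, which gives $\|u\|_1\lesssim\delta^{1+\alpha}$.

Combining this with \eqref{upper}, \eqref{ulower}, \eqref{Lambda} and $\|u\|_2^2\le\|u\|_1\|u\|_\infty$, we obtain
\begin{equation}\label{Lambdaorder}
\Lambda_k\asymp\delta^\alpha\min\bigl(k\delta,\sqrt{k\delta}\bigr).
\end{equation}
By Lemma \ref{linear} and \eqref{upper},
\begin{equation}\label{compare}
|\Delta_{k,N}-\Lambda_k|\lesssim k/k_N\qquad(1\le k\le k_N).
\end{equation}

\medskip
\textbf{Step 3: an observable that sees the displacement.}
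From now on $\phi(z)=\beta\,\phi_0(d(z,z_*))$, where
\[
\phi_0(t)=\begin{cases}t^{-1/2}\,\one_{[N^{-1/3},N^{-1/4}]}(t),&\ell=2,\\ \one_{[0,\delta]}(t),&\ell\ge3,\end{cases}
\]
and $\beta>0$ is chosen so that $\rho(\phi^2)=1$. Thus $\beta\asymp(\log N)^{-1/2}$ if $\ell=2$, and $\beta\asymp\delta^{-1/2}$ if $\ell\ge3$. In both cases
\[
\|\phi\|_1\lesssim N^{-1/8},\qquad\|\phi\|_2\lesssim1,\qquad\|\phi\|_\infty\lesssim N^{1/4}.
\]
Define $F_\xi$ and $F_0$ from this $\phi$ as before. For fixed $0<\eta<1$, set
\[
\Theta=\sqrt{k_N}\,\rho(F_\xi-F_0),\qquad\Omega_\eta=\bigl\{|\xi(x_*)|\ge\eta\delta,\ \|\xi\|_{C^1}\le\delta/\eta\bigr\}.
\]
By \eqref{anti} and Lemma \ref{moments}, $\PP(\Omega_\eta^c)\le C(\eta+\delta)$ with $C$ independent of $\eta$. We claim that, for $N$ large depending on $\eta$,
\begin{equation}\label{Theta}
C_\eta^{-1}\le|\Theta|\le C_\eta\qquad\text{on }\Omega_\eta.
\end{equation}
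In the rest of this step we work on $\Omega_\eta$, and constants may depend on $\eta$. The formula for $(K\phi)'$ gives
\[
\rho(F_\xi-F_0)=-\sum_{s\in\Sigma}J_s\int\rho(y)\int_0^{\xi(y)}\phi(Ty+s+t)\,dt\,dy+O(\delta\|\phi\|_1).
\]
Fix an open arc $I\ni x_*$ on which $d(Ty,v_*)\asymp d(y,x_*)^\ell$. By \eqref{nonres} and compactness, $|T'(y)|$ is bounded below for the pairs $(s,y)\notin\{s_*\}\times I$ such that $Ty+s$ is close to $z_*$. Changing variables in $y$ at fixed $t$, we see that these pairs contribute $O(\delta\|\phi\|_1)$. Since $\delta\|\phi\|_1=o(k_N^{-1/2})$, it remains to show that
\[
\Bigl|\int_I\rho(y)A(y)\,dy\Bigr|\asymp k_N^{-1/2},\qquad\text{where }A(y)=\int_0^{\xi(y)}\phi(Ty+s_*+t)\,dt.
\]
The function $A$ vanishes on $I$ outside a neighbourhood of $x_*$ that shrinks to a point. On that neighbourhood $\xi(y)=(1+o(1))\xi(x_*)$. So $A$ has constant sign, and there is no cancellation.

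Let $\ell\ge3$. Then $|A|\lesssim\beta\delta$, and $A(y)=0$ unless $d(y,x_*)\lesssim\delta^\alpha$. Also $|A(y)|\gtrsim\beta\delta$ when $d(Ty,v_*)\le\delta/2$. The integral therefore has order $\beta\delta^{1+\alpha}\asymp k_N^{-1/2}$.

Let $\ell=2$. Since $\|\xi\|_\infty=o(N^{-1/3})$, we have $A(y)=0$ unless $\frac12N^{-1/3}\le d(Ty,v_*)\le2N^{-1/4}$. In that range $|A(y)|\lesssim\beta\delta/d(y,x_*)$, and the reverse inequality holds when $2N^{-1/3}\le d(Ty,v_*)\le\frac12N^{-1/4}$. The integral has order $\beta\delta\log N\asymp k_N^{-1/2}$. This proves \eqref{Theta}.

\medskip
\textbf{Step 4: the test statistic.}
For bounded $\psi\ne0$ and $F=K\psi\circ(T+\xi)$, we have
\begin{equation}\label{sample}
\E\Bigl|\frac1k\sum_{i\le k}F(Y_i)-\rho(F)\Bigr|\lesssim\Bigl(\frac{\|\psi\|_1\|\psi\|_2}{k}\Bigr)^{1/2}.
\end{equation}
Indeed, $\|F\|_\infty\lesssim\|\psi\|_1\le\|\psi\|_2$, and $F$ depends on $Y$ only through $\mu_Y$. Given $\mu_Y$, the points $Y_1,\dots,Y_k$ are a sample without replacement. Replacing the average by $\mu_Y(F)$ therefore costs $O(k^{-1/2}\|\psi\|_1)$. If $\|\xi\|_{C^\ell}$ is below a fixed constant, Rolle's theorem shows that $T+\xi$ has boundedly many critical points. Every point then has boundedly many preimages, and a change of variables gives $\|F'\|_2\lesssim\|(K\psi)'\|_2\lesssim\|\psi\|_2$. On this event we apply \eqref{fourier} with $r=\|\psi\|_1/\|\psi\|_2$. Its complement has probability $O(\delta)$ and contributes $O(\delta\|\psi\|_1)$. As $\delta\le k^{-1/2}$, this proves \eqref{sample}.

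For $k\ge\sqrt N$, consider
\[
\cS(z)=\frac1{\sqrt k}\sum_{i\le k}\bigl(\phi(z_i)-\rho(\phi)\bigr).
\]
Under $\rho^{\otimes k}$ it has mean zero and variance $1-\rho(\phi)^2=1+O(N^{-1/4})$. Given $Y$, the summands of $\cS(Z)$ are independent. Let $m$ and $v$ be the conditional mean and variance of $\cS(Z)$. Applying \eqref{sample} to $\phi$ gives
\begin{equation}\label{mean}
\E\bigl|m-\sqrt{k/k_N}\,\Theta\bigr|\lesssim N^{-1/16}.
\end{equation}
Next,
\[
v=\frac1k\sum_{i\le k}K(\phi^2)\bigl((T+\xi)(Y_i)\bigr)+O(\|\phi\|_1^2).
\]
By \eqref{shift} and \eqref{mass}, $\rho(K(\phi^2)\circ(T+\xi))=1+O(\|\xi\|_\infty^\alpha)$. Since $\|\phi^2\|_1\|\phi^2\|_2\lesssim N^{1/4}$, applying \eqref{sample} to $\phi^2$ gives
\begin{equation}\label{variance}
\E|v-1|\lesssim N^{-1/8}+\delta^\alpha.
\end{equation}

In particular, $\cS(Z)-\sqrt{k/k_N}\,\Theta$ is bounded in $L^1$. If $k/k_N\to\infty$, then \eqref{Theta}, with $\eta$ arbitrarily small, shows that $|\cS(Z)|\to\infty$ in probability. Since $\rho^{\otimes k}(\cS^2)\le1$, we conclude that
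\begin{equation}\label{singular}
k/k_N\to\infty\quad\Longrightarrow\quad\Delta_{k,N}\to1.
\end{equation}

For $\ell=2$ we also need a quantitative bound. Let $k\ge N/\log^3N$. Lindeberg's replacement argument bounds $|\E[\cos\cS(Z)|Y]-e^{-v/2}\cos m|$ by a constant times the sum of the centred third absolute moments of the summands. This sum is at most $v\|\phi\|_\infty/\sqrt k\lesssim vN^{-1/8}$. The same argument applies under $\rho^{\otimes k}$. Together with \eqref{mean} and \eqref{variance}, it gives
\[
2\Delta_{k,N}\ge\rho^{\otimes k}(\cos\cS)-\E\cos\cS(Z)=e^{-1/2}\,\E\bigl[1-\cos\bigl(\sqrt{k/k_N}\,\Theta\bigr)\bigr]+O(N^{-1/16}).
\]
Fix $\eta$ with $\PP(\Omega_\eta)\ge\frac12$, and let $a_0=C_\eta^{-2}$. By \eqref{Theta}, and because $k/k_N\ge1/\log^2N$,
\begin{equation}\label{quadratic}
\Delta_{k,N}\gtrsim k/k_N\qquad\bigl(\ell=2,\ N/\log^3N\le k\le a_0k_N\bigr).
\end{equation}

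\medskip
\textbf{Step 5: conclusion.}
We claim that, for some fixed $a\in(0,1]$,
\begin{equation}\label{final}
\Delta_{k,N}\asymp\Lambda_k+k/k_N\qquad(1\le k\le ak_N).
\end{equation}
The upper bound follows from \eqref{compare}. If $\ell\ge3$, then \eqref{Lambdaorder} gives
\[
k/k_N\lesssim\max\bigl(\delta^\alpha,\sqrt{k/k_N}\bigr)\Lambda_k,
\]
so the lower bound follows from \eqref{compare} when $a$ is small. If $\ell=2$ and $k\le N/\log^3N$, then $k/k_N\lesssim(\log N)^{-1/2}\Lambda_k$, and the same argument applies. In the remaining range, \eqref{quadratic} gives $k/k_N\lesssim\Delta_{k,N}$, and then \eqref{compare} gives $\Lambda_k\lesssim\Delta_{k,N}$. This proves \eqref{final}.

Since $\Delta_{k,N}$ is non-decreasing in $k$, \eqref{final} also shows that $\Delta_{k,N}\asymp1$ for $k\ge ak_N$. Together with \eqref{Lambdaorder}, this proves item (1).

The first equivalence in item (2) follows from \eqref{main}, because $\Lambda_k\lesssim\sqrt{k/k_N}$. The second follows from \eqref{singular}, \eqref{upper} and the Bretagnolle--Huber inequality $1-\Delta_{k,N}\ge\frac12e^{-H_{k,N}}$.

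Finally, for $k=\lceil k_N\rceil$, Pinsker's inequality gives $H_{k,N}\ge2\Delta_{k,N}^2\gtrsim1$. Han's inequality then gives $H_{N,N}\gtrsim N/k_N$, and \eqref{upper} is the matching upper bound. This proves item (3).
\end{proof}

\end{document}
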